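# A Pathwise Convergence Proof for Stochastic Extrapolated Subgradient Projections with Super Relaxations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Combettes and Madariaga proposed a method for solving a finite consistent system of convex inequalities in $\mathbb{R}^N$ by extrapolating averages of uniformly sampled subgradient projections, with random relaxations $\lambda_n$ that may exceed 2. We give a short, self-contained proof of its almost sure convergence, which uses neither martingales nor conditional expectations. Almost every trajectory is shown to be an ordinary quasi-Fejér sequence whose total error is integrable. This also yields convergence in mean square rather than in mean, with no upper bound on the relaxations. We assume that $\mathsf{E}(\lambda_n(2-\lambda_n))$ is bounded below by a positive constant and that $\lambda_n$ is independent of the length of the extrapolated step. The latter is implied by the independence hypothesis of the framework on which the original theorem rests. The variant of that hypothesis printed with the algorithm is shown by an example to be insufficient.**

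***Index Terms*—Convex feasibility, quasi-Fejér sequence, stochastic algorithm, subgradient projection, super relaxation.**

## I. Introduction

Many estimation and recovery tasks amount to finding a point that satisfies several convex constraints at once [1], [5]. This note concerns the following finite-dimensional model.

**Problem 1** *Let $f_1,\dots,f_p$ be convex functions from $\mathbb{R}^N$ to $\mathbb{R}$ and set $C_k=\{x\in\mathbb{R}^N\mid f_k(x)\leqslant 0\}$. Given that $Z=C_1\cap\cdots\cap C_p$ is nonempty,*

$$\text{find } x\in Z. \tag{1}$$

Extrapolated parallel projection methods for Problem 1 were developed in [5], [14], and randomized methods in [11], [12], [13], [15], among others. Combettes and Madariaga [8] combined the two approaches and allowed random relaxations larger than 2, which they call *super relaxations*. Their main result [8, Theorem 3] asserts that the iterates converge almost surely and in mean to a solution, without any regularity condition. It is derived from the general theory of [7], which relies on almost supermartingales.

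A super relaxed step can move the iterate away from $Z$, and this is what suggests a martingale argument. However, the resulting increase in the squared distance to a solution has a bound that is the same for all solutions, and these bounds are summable in expectation. Convergence can therefore be proved one trajectory at a time. Our contributions are the following.

- We prove the convergence theorem using no probability beyond the product rule for independent variables and the monotone and dominated convergence theorems.
- The same proof gives convergence in $L^2$ and covers unbounded relaxations. It also gives the rate of [8, Theorem 4], with a better constant under linear regularity.
- We correct one hypothesis. The relaxation is taken to be independent of the length of the *extrapolated* step, which is less than [7] requires. In [8], independence is stated with respect to the past iterates and the *unextrapolated* average. Read literally, that statement is false (Example 5).

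Section II states the results and Section III proves them.

## II. The stochastic extrapolated method

### A. Notation

We write $\langle\cdot\,|\,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm. The set $Z$ is closed and convex, with projector $\operatorname{proj}_Z$ and distance function $d_Z$. Random variables are defined on $(\Omega,\mathcal{F},\mathsf{P})$, and $L^2$ stands for $L^2(\Omega,\mathcal{F},\mathsf{P};\mathbb{R}^N)$. We use the standard facts that a convex function $f\colon\mathbb{R}^N\to\mathbb{R}$ is continuous and that it has at every $x$ a subgradient, i.e., a vector $s$ such that $f(x)+\langle y-x\,|\,s\rangle\leqslant f(y)$ for every $y\in\mathbb{R}^N$ [2].

### B. Subgradient projectors

For each $k$, let $s_k(x)$ be a subgradient of $f_k$ at $x$. As is implicit in [8], the selection $s_k$ is Borel measurable, so that the iterates below are random variables. The associated subgradient projector is

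$$G_kx=\begin{cases}x-\dfrac{f_k(x)}{\|s_k(x)\|^2}\,s_k(x),&\text{if } f_k(x)>0;\\[2mm] x,&\text{otherwise.}\end{cases}\tag{2}$$

We need two classical properties. For every $x\in\mathbb{R}^N$ and every $z\in C_k$,

$$\langle z-x\,|\,G_kx-x\rangle\geqslant\|G_kx-x\|^2 \tag{3}$$

and

$$f_k(x)\leqslant\|G_kx-x\|\max_{\|y-x\|\leqslant 1}|f_k(y)|. \tag{4}$$

Both are trivial if $f_k(x)\leqslant0$. Otherwise, set $s=s_k(x)$. The subgradient inequality at $y=z$ gives $\langle z-x\,|\,s\rangle\leqslant-f_k(x)<0$. Thus $s\neq0$, and multiplying by $-f_k(x)/\|s\|^2$ yields (3). At $y=x+s/\|s\|$ it gives $\|s\|\leqslant f_k(y)$, and (4) follows since $f_k(x)=\|G_kx-x\|\,\|s\|$.

### C. Algorithm and convergence

Here is the iteration of [8, Algorithm 2]. The conditions on the relaxations are deferred to the theorems.

**Algorithm 2** In the setting of Problem 1, fix $x_0\in L^2$, an integer $M\geqslant1$, and $\delta\in\,]0,1/M[$. At iteration $n\in\mathbb{N}$, take

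- indices $k_{1,n},\dots,k_{M,n}$, each uniformly distributed on $\{1,\dots,p\}$ and independent of $(x_0,\dots,x_n)$;
- random weights $\beta_{1,n},\dots,\beta_{M,n}$ in $[\delta,1]$ that sum to 1;
- a random relaxation $\lambda_n$ with values in $]0,+\infty[$;

and compute

$$\left\lfloor\begin{aligned}
&p_{i,n}=G_{k_{i,n}}x_n\qquad(1\leqslant i\leqslant M)\\
&p_n=\textstyle\sum_{i=1}^M\beta_{i,n}p_{i,n}\\
&q_n=\textstyle\sum_{i=1}^M\beta_{i,n}\|p_{i,n}-x_n\|^2\\
&L_n=q_n/\|p_n-x_n\|^2\ \text{ if } p_n\neq x_n,\ \text{ and } L_n=1 \text{ otherwise}\\
&a_n=x_n+L_n(p_n-x_n)\\
&x_{n+1}=x_n+\lambda_n(a_n-x_n).
\end{aligned}\right.\tag{5}$$

The indices in a block may depend on one another, and the weights may depend on the indices and on the past.

**Theorem 3** *Let $(x_n)_{n\in\mathbb{N}}$ be generated by Algorithm 2 and let $\mu\in\,]0,1[$. Suppose that, for every $n\in\mathbb{N}$,*

$$\lambda_n\ \text{is independent of}\ \|a_n-x_n\| \tag{6}$$

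*and*

$$\mathsf{E}\big(\lambda_n(2-\lambda_n)\big)\geqslant\mu. \tag{7}$$

*Then $(x_n)_{n\in\mathbb{N}}$ converges $\mathsf{P}$-a.s. and in $L^2$, hence in $L^1$, to a $Z$-valued random variable $x\in L^2$.*

A rate is available under a further assumption.

**Theorem 4** *In the setting of Theorem 3, suppose in addition that one of the following holds:*

(i) *For some $\chi\in\,]0,1[$ and every $n\in\mathbb{N}$, $\mathsf{E}d_Z^2(x_{n+1})\leqslant\chi\,\mathsf{E}d_Z^2(x_n)$.*

(ii) *For some $\nu\in[1/p,+\infty[$,*

$$(\forall y\in\mathbb{R}^N)\quad d_Z^2(y)\leqslant\nu\sum_{k=1}^p\|G_ky-y\|^2, \tag{8}$$

*and $\chi=1-\mu M\delta/(\nu p)$.*

*Then the limit $x$ satisfies*

$$(\forall n\in\mathbb{N})\quad\mathsf{E}\|x_n-x\|^2\leqslant4\chi^n\,\mathsf{E}d_Z^2(x_0). \tag{9}$$

### D. Literature comparison

The closest works are the following.

- Theorems 3 and 4 are versions of the results bearing the same numbers in [8]. There, the relaxations are bounded by some $\rho\geqslant2$ and Theorem 3 is stated with $L^1$ convergence. The conditional hypothesis of [8, Theorem 4(i)] implies (i) above. The constant in [8, Theorem 4(ii)] is $1-\mu\delta(1-\sqrt{1-\mu})^2/(\rho^2\nu p)$, which is larger than ours.
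- The analysis behind [8] is that of [7], in particular [7, Theorem 3.2]. It starts from a conditional Fejér inequality for each fixed solution and applies the Robbins–Siegmund theorem [16]. It then invokes [9, Proposition 2.3], where a separability argument provides one exceptional set for all solutions. Convergence in $L^1$ comes from uniform integrability, and random solution points are handled by approximation with simple mappings. None of these steps is needed below. On the other hand, [7] also treats Hilbert spaces, infinite families of operators, and cuts that are valid only in conditional expectation, which we do not address.
- Madariaga [10] proves almost sure and $L^2$ convergence of a stochastic Haugazeau method built on the same extrapolated averages, also concluding by dominated convergence. That is a different algorithm, with relaxations at most 1 and trajectories that are bounded by construction.

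Several of our ingredients are known. The geometry of the extrapolated step in (11) goes back to [5], [14]. Estimates of the form (15), together with their summation in expectation, appear in the proof of [10, Theorem 4.3]. Step 3 below is the usual argument for deterministic quasi-Fejér sequences [3], [4], [6], and the factor 4 in (9) comes from a standard estimate for Fejér sequences [1]. What we add is the observation that the deterministic quasi-Fejér argument applies to super relaxed trajectories, with an error sum that also serves as a dominating function.

### E. Random super relaxation parameters

Since $\lambda(2-\lambda)=1-(\lambda-1)^2$, condition (7) says that $\mathsf{E}(\lambda_n-1)^2\leqslant1-\mu$. It is met by the super relaxations of [8], and also by unbounded laws such as the exponential law with mean $1/2$.

Condition (6) holds if $\lambda_n$ is deterministic, or if it is drawn independently of the current iterate, indices, and weights. It also follows from the hypothesis of [7, Algorithm 3.4], which makes $\lambda_n$ independent of the iterates up to time $n$ and of the update direction, here $x_n-a_n$. The condition printed in [8, Algorithm 2] is instead

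$$\lambda_n\ \text{is independent of}\ (x_0,\dots,x_n,p_n). \tag{10}$$

This implies (6) whenever $L_n$ is a measurable function of $(x_0,\dots,x_n,p_n)$, for instance when $M=1$. In general, $p_n$ should be replaced by $a_n$ in (10), which is presumably the intended reading. The next example shows that a correction is necessary.

**Example 5** Take $N=1$, $p=3$, $M=2$, $\delta=1/4$, $x_0=1$, and

$$f_1(x)=0,\qquad f_2(x)=x^4,\qquad f_3(x)=|x|.$$

Then $Z=\{0\}$, $G_1x=x$, $G_2x=3x/4$, and $G_3x=0$, so that (8) holds with $\nu=1$. Draw the pairs $(k_{1,n},k_{2,n})_{n\in\mathbb{N}}$ independently and uniformly from $\{(2,2),(1,3),(3,1)\}$. Each index is then uniform on $\{1,2,3\}$ and independent of the past.

- For the pair $(2,2)$, use equal weights and $\lambda_n=1$. Then $L_n=1$ and $x_{n+1}=3x_n/4$.
- For the other pairs, put weight $3/4$ on $G_1$ and $1/4$ on $G_3$, and use $\lambda_n=11/5$. Then $L_n=4$, $a_n=0$, and $x_{n+1}=-6x_n/5$.

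In all cases $p_n=3x_n/4$, so (10) holds. The relaxations are bounded, and

$$\mathsf{E}\big(\lambda_n(2-\lambda_n)\big)=\frac13-\frac23\cdot\frac{11}{25}=\frac1{25}.$$

Nevertheless, the strong law of large numbers gives

$$\frac{\ln|x_n|}{n}\to\frac13\ln\frac34+\frac23\ln\frac65=\frac13\ln\frac{27}{25}>0\quad\mathsf{P}\text{-a.s.}$$

Hence $|x_n|\to+\infty$ $\mathsf{P}$-a.s.

## III. Proofs

Throughout, we set $u_n=a_n-x_n$ and $\varepsilon_n=(\lambda_n-1)^2\|u_n\|^2$.

### A. Proof of Theorem 3

*Step 1: A pathwise inequality.* Let $z\in Z$. Averaging (3) over the block gives $\langle z-x_n\,|\,p_n-x_n\rangle\geqslant q_n$. In particular, $q_n=0$ if $p_n=x_n$, so that $\|u_n\|^2=L_nq_n$ in all cases. Moreover, $L_n\geqslant1$ by convexity of $\|\cdot\|^2$. Therefore

$$\langle z-x_n\,|\,u_n\rangle\geqslant\|u_n\|^2\geqslant q_n. \tag{11}$$

Expanding $\|x_n+\lambda_nu_n-z\|^2$ and using $\lambda_n>0$, we obtain

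$$(\forall z\in Z)\quad\|x_{n+1}-z\|^2\leqslant\|x_n-z\|^2-\|u_n\|^2+\varepsilon_n. \tag{12}$$

This holds at each sample point, for all $z\in Z$ simultaneously.

*Step 2: Summability.* By (6) and (7),

$$\mathsf{E}\varepsilon_n=\mathsf{E}(\lambda_n-1)^2\;\mathsf{E}\|u_n\|^2\leqslant(1-\mu)\,\mathsf{E}\|u_n\|^2. \tag{13}$$

Fix $z_0\in Z$. Since (11) implies $\|u_n\|\leqslant\|x_n-z_0\|$, it follows inductively from (12) and (13) that every $x_n$ and $u_n$ lies in $L^2$. Taking expectations in (12) and telescoping gives

$$\mu\sum_{n\in\mathbb{N}}\mathsf{E}\|u_n\|^2\leqslant\mathsf{E}\|x_0-z_0\|^2<+\infty. \tag{14}$$

Next, since each $k_{i,n}$ is uniform and independent of $x_n$, (11) yields

$$\mathsf{E}\|u_n\|^2\geqslant\delta\sum_{i=1}^M\mathsf{E}\|G_{k_{i,n}}x_n-x_n\|^2=\frac{M\delta}{p}\sum_{k=1}^p\mathsf{E}\|G_kx_n-x_n\|^2. \tag{15}$$

Set $r_n=\sum_{j\geqslant n}\varepsilon_j$. By (13)–(15) and monotone convergence, $r_0$ and $\sum_{n}\sum_{k}\|G_kx_n-x_n\|^2$ are integrable, hence almost surely finite. Thus, almost surely, $r_n\to0$ and $G_kx_n-x_n\to0$ for every $k$.

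*Step 3: Convergence.* Fix a sample point at which these limits hold. Summing (12) gives

$$(\forall z\in Z)(\forall m\geqslant n)\quad\|x_m-z\|^2\leqslant\|x_n-z\|^2+r_n. \tag{16}$$

Hence $(x_n)_{n\in\mathbb{N}}$ is bounded and has a cluster point $x$. Each $f_k$ is continuous, and thus bounded on bounded sets, so (4) gives $f_k(x)\leqslant\limsup f_k(x_n)\leqslant0$. Therefore $x\in Z$, and (16) with $z=x$ yields

$$\limsup_{m\to+\infty}\|x_m-x\|^2\leqslant\liminf_{n\to+\infty}\big(\|x_n-x\|^2+r_n\big)=0.$$

This shows that $(x_n)_{n\in\mathbb{N}}$ converges almost surely to a $Z$-valued random variable $x$. Finally, by (16), every $\|x_m-z_0\|^2$ is bounded by the integrable variable $\|x_0-z_0\|^2+r_0$. By dominated convergence, $x\in L^2$ and $x_n\to x$ in $L^2$. $\square$

### B. Proof of Theorem 4

Since (12) holds pathwise, we may take $z=\operatorname{proj}_Zx_n$ in it. Taking expectations and using (13), we get

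$$\mathsf{E}d_Z^2(x_{n+1})\leqslant\mathsf{E}d_Z^2(x_n)-\mu\,\mathsf{E}\|u_n\|^2.$$

In view of (15) and (8), this shows that (ii) implies (i). Here $\chi\in\,]0,1[$ because $0<\mu M\delta<1\leqslant\nu p$. In both cases, therefore, $\mathsf{E}d_Z^2(x_n)\leqslant\chi^n\,\mathsf{E}d_Z^2(x_0)$.

Now keep $z=\operatorname{proj}_Zx_n$ and sum (12) over the iterations $j=n,\dots,m-1$. Since $\mathsf{E}(\varepsilon_j-\|u_j\|^2)\leqslant0$ by (13),

$$\mathsf{E}\|x_m-\operatorname{proj}_Zx_n\|^2\leqslant\mathsf{E}d_Z^2(x_n).$$

By Theorem 3, we can let $m\to+\infty$ and replace $x_m$ with $x$. Consequently,

$$\mathsf{E}\|x_n-x\|^2\leqslant2\,\mathsf{E}d_Z^2(x_n)+2\,\mathsf{E}\|x-\operatorname{proj}_Zx_n\|^2\leqslant4\,\mathsf{E}d_Z^2(x_n),$$

which gives (9). $\square$

## IV. Conclusion

Under (6) and (7), the convergence of Algorithm 2 follows from the single pathwise inequality (12). Expectations serve to show that its error terms and the residuals of the constraints are summable, after which the argument is the deterministic one. Mean-square convergence comes from the same bound, and the linear rate under (8) from the same inequality. Example 5 shows that, when the relaxations are random, their independence from the iterates and the unextrapolated average is not enough.
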